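# Sharp Non-Convex Stability and Generalization of Push-Sum over Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The known non-convex stability bounds for Stochastic Gradient Push (SGP) contain a network term that grows with the number of iterations $T$ and does not decrease with the local sample size $n$. Under doubly stochastic mixing, such terms can be deleted. We show that for SGP they cannot, and we find what replaces them.

For a constant learning rate $\gamma$, we identify the exact growth rate of worst-case stability on every network, both for full batches and in a small-step limit for single samples. It is the Perron root $\rho$ of an explicit matrix, and the worst-case generalization error becomes a constant at time $(1+o(1))\ln n/\ln\rho$. In the small-step limit, every imbalanced network overfits strictly sooner than a balanced one.

For the learning rate $v/(t+1)$, the network term does not grow with $T$. Its worst-case order is $1/(mn\,\delta(1-\lambda))$, where $m$ is the number of nodes, $\delta$ is the smallest stationary probability and the mixing time is of order $1/(1-\lambda)$. Whenever the imbalance is at least logarithmic, this order is attained by the generalization error itself, with identically distributed data.

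## 1 Introduction

Decentralized learning trains a shared model through exchanges between neighbouring nodes. With directed links, the mixing matrix is usually only column-stochastic. SGP (Assran et al., 2019) compensates by dividing each local parameter by a Push-Sum weight (Kempe et al., 2003).

Liang, Sun, Cao and Shen (2026), cited below as LSCS, bound the uniform stability of SGP in terms of an imbalance parameter $\delta$ and a spectral gap $1-\lambda$. For non-convex losses, their network term survives as $n\to\infty$. Earlier bounds for decentralized SGD (D-SGD) had a similar term, which Le Bars et al. (2024) removed entirely. This raises two questions. **(i)** Can the network also be removed from the non-convex bounds for SGP? **(ii)** If not, what is its exact cost, and does that cost reflect actual overfitting?

The answer to (i) is no. A perturbation moves through the network like a random walk. At a node of weight $u$, negative curvature multiplies it by up to $1+\gamma L/u$, so a walk that lingers on light nodes is amplified faster than in centralized SGD. To answer (ii), we compute this amplification and construct losses that turn it into generalization error.

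**Our Contributions**

*Table 1: Non-convex stability, with $a=vL$ and initialization at zero. The last row is sharp in the settings of Theorem 2 and Corollary 6.*

| Algorithm | $\gamma_t=\gamma$ | $\gamma_t=v/(t+1)$ |
|---|---|---|
| D-SGD (Le Bars et al.) | – | $\dfrac{T^{a/(1+a)}}{n\,m^{1/(1+a)}}$ |
| SGP (LSCS) | $\Big(\dfrac1{mn}+\dfrac1{\delta(1-\lambda)}\Big)e^{\gamma LT}$ | $\dfrac{T^{(1+a)/(2+a)}}{mn}+\dfrac{T^{a/(2+a)}}{\delta(1-\lambda)}$ |
| SGP (this paper) | $\dfrac{\rho^T}{n}$ | $\dfrac{T^{a/(1+a)}}{n\,m^{1/(1+a)}}+\dfrac1{mn\,\delta(1-\lambda)}$ |

- **Exact growth rate and overfitting time.** Theorem 2 determines both on every network. Proposition 3 finds the worst network with given $m$, $\delta$ and $\lambda$.
- **Sharp bound for diminishing learning rates.** Theorem 4 lowers the exponent of $T$ and makes the network term vanish with $n$. Theorem 5 shows that neither term can be improved.
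- **Actual overfitting.** The network-dependent lower bounds hold for the expected gap between population and empirical risk. They therefore limit every method of analysis, including those not based on stability.

## 2 Related work

**Decentralized Learning over Directed Graphs.** Nedić and Olshevsky (2015) and Assran et al. (2019) prove convergence of Push-Sum gradient methods. Liang, Huang, Xin and Yuan (2023) give optimization lower bounds using the weighted spectral gap that we adopt. The role of $\gamma/(m\pi_i)$ as a local step size appears in the contraction analysis of Choi, Choi and Kim (2024). These works do not study generalization.

**Stability and Generalization.** Hardt, Recht and Singer (2016) obtain the exponent $a/(1+a)$ for non-convex SGD, and Zhang et al. (2022) use negative curvature to prove stability lower bounds. For doubly stochastic mixing, Sun, Li and Wang (2021) give bounds with a network term. Richards and Rebeschini (2020) and Le Bars et al. (2024) avoid that term by comparing two runs node by node. Lemma 1 adapts their recursion to Push-Sum.

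We borrow three further ideas. Recording the training set in the iterate, and reserving coordinates for possible training sets, come from non-smooth convex lower bounds (Shalev-Shwartz et al., 2010; Amir et al., 2021; Schliserman et al., 2024). The product estimate in Theorem 4 is the argument of Khas'minskii (1959). The comparison in Proposition 3(ii) is that of León and Perron (2004) and Fan, Jiang and Sun (2021).

## 3 Preliminaries

### 3.1 Problem Formulation

Each of $m\ge2$ nodes holds $n$ independent samples from a distribution $\mathcal D_i$. We write $S$ for the whole training set and $N=mn$ for its size. The population and empirical risks are
$$F(w)=\frac1m\sum_i\mathbb E_{\xi\sim\mathcal D_i}f(w;\xi),\qquad F_S(w)=\frac1N\sum_{\xi\in S}f(w;\xi).$$

### 3.2 Communication Topology and Structural Properties

The mixing matrix $P$ is primitive and column-stochastic, with stationary distribution $\pi$. Put
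$$\delta=\min_i\pi_i,\qquad D=\operatorname{diag}(m\pi),\qquad \lambda=\|D^{-1/2}(P-\pi\mathbf 1^\top)D^{1/2}\|_2 .$$
We call the network *balanced* if $\delta=1/m$. For reversible $P$, our $\lambda$ equals the second largest eigenvalue modulus used by LSCS.

Let $d(t)=\frac12\max_{j,j'}\|P^t(e_j-e_{j'})\|_1$. The *mixing time* $\tau$ is the least $t$ with $d(t)\le\frac12$. Since $d$ is non-increasing and submultiplicative, $d(t)\le2^{-\lfloor t/\tau\rfloor}$. With $t_\delta=\tau\lceil\log_2(2/\delta)\rceil$, this gives
$$\sum_{t\ge0}d(t)\le2\tau,\qquad \tfrac12\pi_i\le(P^t)_{ij}\le\tfrac32\pi_i\quad(t\ge t_\delta).\tag{1}$$

**Definition (Hub Network).** For $\delta\in(0,1/m]$ and $\lambda\in[0,1)$, the hub network is
$$P=\lambda I+(1-\lambda)\pi\mathbf 1^\top,\qquad \pi=(\delta,\dots,\delta,\,1-(m-1)\delta).$$
Node $m$ is the *hub* and the others are *leaves*. This matrix is reversible and has $d(t)=\lambda^t$, so $\tau\asymp1/(1-\lambda)$.

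### 3.3 Algorithm: Stochastic Gradient Push (SGP)

Starting from $w_i^0=0$ and $u_i^0=1$, SGP computes
$$z_i^t=w_i^t/u_i^t,\qquad w_i^{t+1}=\sum_jP_{ij}(w_j^t-\gamma_tg_j^t),\qquad u^{t+1}=Pu^t,$$
and outputs $\bar w^T=\frac1m\sum_iw_i^T$. Here $g_j^t$ is the average gradient at $z_j^t$ over a batch of $b$ local samples. As in LSCS, the default is $b=1$, with independent uniform draws. We also consider full batches, $b=n$.

### 3.4 Stability and Generalization Measures

The generalization error is $\epsilon_{\rm gen}=\mathbb E[F(\bar w^T)-F_S(\bar w^T)]$. The uniform stability $\epsilon_{\rm stab}$ is the supremum of $\mathbb E[f(\bar w^T(S);\xi)-f(\bar w^T(S');\xi)]$ over test points $\xi$ and datasets $S,S'$ differing in one sample. The usual exchange argument gives $\epsilon_{\rm gen}\le\epsilon_{\rm stab}$ (Hardt et al., 2016).

## 4 Theoretical Analysis

### 4.1 Basic Assumptions

**Assumption.** Every $f(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth, with values in $[0,G^2/L]$.

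The first two conditions are those of LSCS. Boundedness comes from the non-convex argument of Hardt et al., on which their bound is modelled. We write $\epsilon^*_{\rm stab}$ and $\epsilon^*_{\rm gen}$ for the suprema over all such losses, dimensions and distributions.

Define
$$M_t=P\big(I+\gamma_tL\operatorname{diag}(u^t)^{-1}\big),\qquad A_j(s,T)=\mathbf 1^\top M_{T-1}\cdots M_{s+1}Pe_j .$$
If $X_t$ is the random walk that moves from $j$ to $i$ with probability $P_{ij}$, then
$$A_j(s,T)=\mathbb E\Big[\prod_{s<t<T}\Big(1+\frac{\gamma_tL}{u^t_{X_t}}\Big)\,\Big|\,X_s=j\Big].\tag{2}$$

**Lemma 1 (Amplification).** For every network and learning-rate schedule,
$$\epsilon^*_{\rm stab}\le\frac{G^2}{Ln}\max_j\sum_{s=0}^{T-1}\min\Big\{b,\ \frac{2\gamma_sL}{m}A_j(s,T)\Big\}.$$

*Proof.* See Appendix A.2.

### 4.2 Results on Constant Learning Rate

Let $\rho$ be the spectral radius of $P(I+\gamma LD^{-1})$. On a balanced network, $\rho=1+\gamma L$.

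Lemma 1 always gives $\epsilon^*_{\rm stab}\le(G^2/L)\,bT/n$. The growth rate therefore decides when overfitting begins only if an epoch is short compared with the growth time. We study two regimes of this kind. Fix any primitive column-stochastic $Q$ and any $\gamma_0>0$, and set
$$P=(1-\theta)I+\theta Q,\qquad\gamma=\theta\gamma_0 .$$
Let $n\to\infty$ with either

- **(a)** $b=n$ and $\theta=1$, so that the network and learning rate are fixed; or
- **(b)** $b=1$ and $\theta=o(1/n)$, so that the factor $\gamma L/(\delta(1-\lambda))$ of LSCS stays of constant order.

**Theorem 2 (Growth Rate and Overfitting Time).** In both regimes, the following hold for all sufficiently large $n$.

(i) For every $T\ge1/\theta$, with constants depending only on $Q$ and $\gamma_0L$,
$$\epsilon^*_{\rm stab}\asymp\frac{G^2}{L}\min\Big\{1,\frac{\rho^T}{n}\Big\}.$$

(ii) For any fixed $\zeta>0$, there is a problem with $\mathcal D_1=\dots=\mathcal D_m$ such that
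$$\epsilon_{\rm gen}\ge\frac{G^2}{40L}\qquad\text{for all }T\ge(1+\zeta)\frac{\ln n}{\ln\rho}.$$

**Proof Sketch.** Each sample leaves a mark of size about $1/n$ in its own coordinate. A weak term of the loss recognizes the set of marks and seeds one new coordinate, indexed by the training set. Training samples have negative curvature in that coordinate, and unseen samples have none. The seed grows at a rate arbitrarily close to $\rho$ until it has constant size. See Appendix B.1.

**Proposition 3 (Size of the Growth Rate).**

(i) In regime (b), $\ln\rho=(\beta+o(1))\gamma L$, where $\beta$ is the Perron eigenvalue of $(Q-I)/(\gamma_0L)+D^{-1}$. We have $\beta\ge1$, with equality exactly when the network is balanced.

(ii) For any $\gamma$, the hub network maximizes $\rho$ among all networks with given $m$, $\delta$ and $\lambda\in(0,1)$. As $m\to\infty$ with $\mu=m\delta$ fixed, this maximum tends to $1+\beta_*\gamma L$, where $\beta_*$ is the positive root of
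$$(\beta_*-1)(1-\lambda+\beta_*\gamma L)=\beta_*\gamma L\,\lambda\Big(\frac1\mu-1\Big).\tag{3}$$

*Proof.* See Appendix B.2.

**Remark.** **(i) The stopping time is sharp.** Before time $(1-\zeta)\ln n/\ln\rho$, every admissible problem has generalization error $O(n^{-\zeta})$.

**(ii) Comparison with LSCS.** Their bound pairs the centralized rate $e^{\gamma LT}$ with a prefactor that does not vanish with $n$. In regime (b), a prefactor of order $1/n$ forces a strictly larger rate on every imbalanced network.

### 4.3 Results on Diminishing Learning Rate

Now let $b=1$, $\gamma_t=v/(t+1)$ and $a=vL$. Constants in this subsection depend only on $a$. Put
$$s_T=\Big(\frac{T^a}{m}\Big)^{1/(1+a)},\qquad H=\tau\Big(\frac1{m\delta}+\log_2\frac4\delta\Big).$$

**Theorem 4 (Uniform Stability).** For every network and all $n,T\ge1$,
$$\epsilon^*_{\rm stab}\le C\,\frac{G^2}{L}\cdot\frac{s_T+H}{n}.$$

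*Proof.* See Appendix B.3.

**Theorem 5 (Lower Bounds).** There are constants $C,c,c_0>0$ with the following properties.

(i) On every network, if $s_T\ge C\tau/\delta$, then $\epsilon^*_{\rm stab}\ge c\,(G^2/L)\min\{1,s_T/n\}$.

(ii) Suppose that $n\ge2$, $\lambda\ge\frac12$ and
$$m\delta\,\ln\frac1{\delta(1-\lambda)}\le c_0,\qquad T\ge\frac1{m\delta(1-\lambda)}.\tag{4}$$
On the hub network, there is a problem with $\mathcal D_1=\dots=\mathcal D_m$ such that
$$\epsilon_{\rm gen}\ge c\,\frac{G^2}{L}\min\Big\{1,\frac1{mn\,\delta(1-\lambda)}\Big\}.$$

**Proof Sketch.** For (ii), a leaf amplifies a signal at rate $a/(m\delta t)$ and loses it at rate $1-\lambda$. Amplification wins until $t$ is of order $1/(m\delta(1-\lambda))$, and the samples drawn before then can be memorized. See Appendices B.4 and B.5.

**Corollary 6 (Matching Bounds).** On the hub network, under the hypotheses of Theorem 5(ii),
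$$\epsilon^*_{\rm stab}\asymp\frac{G^2}{L}\min\Big\{1,\ \frac{T^{a/(1+a)}}{n\,m^{1/(1+a)}}+\frac1{mn\,\delta(1-\lambda)}\Big\}.$$
No network with the same $m$, $\delta$ and $\tau$ is worse by more than a constant factor.

*Proof.* See Appendix B.6.

### 4.4 Discussion on the Impact of Topology

**Imbalance and slow mixing are harmful only together.** If $\delta=1/m$, or if $\lambda=0$, then (2) equals the centralized product $\prod_t(1+\gamma_tL)$. Lemma 1 then has no network term. For $\lambda\ge\frac12$ and small $m\delta$, equation (3) locates the transition. The multiplier $\beta_*$ is near $1$ when $\gamma L\ll m\delta(1-\lambda)$, and is of order $1/(m\delta)$ when $\gamma L\gg m\delta(1-\lambda)$.

**The network reduces the effective sample size.** LSCS suggest this interpretation, and Corollary 6 identifies the size as $mn\,\delta(1-\lambda)$. More data therefore does offset a poor topology. With too little data the difference is large. When $T=n=\lceil1/(m\delta(1-\lambda))\rceil$, the hub network of Theorem 5(ii) can have constant generalization error. Every balanced network then has error $O((mn)^{-1/(1+a)})$.

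**The effect does not require large local steps.** If $a\le\frac12$ and $1-\lambda\le m\delta$, then $\gamma_t/u_i^t\le1/L$ throughout the run on the hub network. Indeed, $u_i^t\ge\frac12$ up to time $1/(2(1-\lambda))$, and $\gamma_tL\le1-\lambda\le u_i^t$ afterwards.

## 5 Conclusion

The non-convex bounds of LSCS can be made to vanish with the sample size, but they cannot be made independent of the network. Constant learning rates pay through the growth rate $\rho$. Diminishing learning rates pay through an additive term that does not grow with time.

Our overfitting examples use exponentially large dimension. For the term $s_T/n$, we prove tightness only for stability. We also leave open the worst case under diminishing learning rates for mildly imbalanced networks, where the first condition in (4) fails.

## Appendix A. Technical Propositions and Lemmas

### A.1 Conventions

The substitution $f(w)=(G^2/L)\tilde f(Lw/G)$ replaces $\gamma_t$ by $\gamma_tL$. We therefore take $G=L=1$ in all proofs. We call a negative gradient a *force*, and we call $w_i^t$ the *proxy* of node $i$. Three facts follow directly from the update rule.

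- **(F1)** $\delta\le u_i^t\le m$, because $u^t\ge P^t\pi=\pi$ and $\sum_iu_i^t=m$.
- **(F2)** Each $z_i^{t+1}$ is a convex combination of the points $z_j^t-(\gamma_t/u_j^t)g_j^t$. The average $\bar w^t$ is a convex combination of the $z_i^t$.
- **(F3)** Suppose that all forces in some coordinate are nonnegative from time $s$ on. In that coordinate, $w^t\ge P^{t-s}w^s$, and both $\bar w^t$ and $\min_iz_i^t$ are non-decreasing.

### A.2 Proof of Lemma 1

Run SGP with the same indices on two datasets that differ at node $j$. Let $\Delta_i^t=\|w_i^t-w_i'^t\|$, and let $I_t$ indicate that the differing sample is used in round $t$. The weights $u^t$ agree in the two runs, so smoothness and the gradient bound give, entrywise,
$$\Delta^{t+1}\le M_t\Delta^t+\frac{2\gamma_t}{b}I_tPe_j .$$
The final losses therefore differ by at most
$$\min\Big\{1,\sum_sI_s\frac{2\gamma_sA_j(s,T)}{bm}\Big\}\le\sum_sI_s\min\Big\{1,\frac{2\gamma_sA_j(s,T)}{bm}\Big\}.$$
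Now use $\mathbb EI_s=b/n$. ∎

### A.3 A Scalar Instance

Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(r)=(\min\{r,\frac12-r\})_+$. Then $\psi'(r)=r$ on $[0,\frac14]$, $\psi(\frac14)=\frac1{32}$, and $\psi=\frac1{16}$ on $[\frac12,\infty)$. Also let $\phi(r)=(\min\{\frac14,\frac12-|r|\})_+$.

An *ordinary* sample has loss $1-\psi(|w|)$, and the *special* sample has loss $1-\int_{-\infty}^w\phi$. Both losses satisfy the Assumption.

With only ordinary samples, SGP stays at zero. Replace one of them by the special sample. Since $\phi\ge\psi'$ on $[0,\infty)$, the new iterates are nonnegative and every force is at least $\psi'(z_i^t)$. Testing at the special sample gives
$$\epsilon^*_{\rm stab}\ge\tfrac14\,\mathbb E\min\{\bar w^T,\tfrac14\},\tag{5}$$
where $\bar w^T$ is the output of this second run.

### A.4 A Memorizing Loss

Let every node sample uniformly from $\{1,\dots,K\}$. Fix a nonempty family $\Omega$ of subsets of $\{1,\dots,K\}$, and write $w=(x,y)\in\mathbb R^K\times\mathbb R^\Omega$. Let $\Pi_\xi$ project $y$ onto the coordinates $\omega$ that contain $\xi$. For $\eta\in(0,1]$, define the closed convex sets
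$$C_\omega=\{(x,y):\ x_\xi\ge\eta\text{ for }\xi\in\omega,\ \ x_\xi=0\text{ for }\xi\notin\omega,\ \ y=re_\omega\text{ with }r\ge\eta/4\}.$$
Distinct sets $C_\omega$ are at distance at least $\eta$. For $p,q\ge0$ and $0<\sigma\le\frac12$ with $p+q+\sigma\le1$, put
$$f(w;\xi)=\tfrac18+\tfrac12\psi\big((\tfrac14-x_\xi)_+\big)-p\,\psi(\|\Pi_\xi y\|)-q\,\psi(\|y\|)+\sigma\eta^2\psi\Big(\frac{\operatorname{dist}(w,\bigcup_\omega C_\omega)}{\eta}\Big).\tag{6}$$
We call the last term the *seed term*.

**Lemma 7.** The loss (6) satisfies the Assumption. Suppose that $\sigma\gamma_t\le\delta$ for all $t$. Then all iterates are nonnegative, with $x$ supported on training samples and $y$ supported on subsets of the training set. Moreover, $\bar w^T=(\bar x,\bar y)$ satisfies
$$F(\bar w^T)-F_S(\bar w^T)\ge\frac pN\sum_{\xi\in S}\psi(\|\Pi_\xi\bar y\|)-\frac NK.\tag{7}$$

*Proof.* The map $\Psi(v)=\psi'(\|v\|)v/\|v\|$ is 1-Lipschitz, because $|\psi''|\le1$ almost everywhere and $0\le\psi'(r)/r\le1$. For a closed convex set $C$, the gradient of $\psi(\operatorname{dist}(\cdot,C))$ is $\Psi\circ(I-\operatorname{proj}_C)$, which is also 1-Lipschitz.

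The seed term is constant outside the disjoint open $\eta/2$-neighbourhoods of the $C_\omega$, and its gradient vanishes on their boundaries. It is therefore $\sigma$-smooth. The other terms split into a $\frac12$-smooth function of $x$ and a $(p+q)$-smooth function of $y$, so their sum is $(1-\sigma)$-smooth. The Lipschitz and range conditions follow from $0\le\psi'\le\frac14$ and $0\le\psi\le\frac1{16}$.

Let $\mathcal K$ be the convex cone of nonnegative vectors with the stated supports, and let $z\in\mathcal K$. The seed force is zero unless $z$ is within $\eta/2$ of some $C_\omega$, which requires $\omega\subseteq S$. In that case it equals $\sigma c\,(\operatorname{proj}_{C_\omega}z-z)$ for some $c\in[0,1]$. A step of length $\gamma_t/u_i^t\le1/\sigma$ along this force stays in $\mathcal K$.

The other forces are $\frac12(\frac14-x_\xi)_+e_\xi$ with $\xi\in S$, and nonnegative multiples of $\Pi_\xi y$ and $y$. They all lie in $\mathcal K$, so invariance follows from (F2).

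On $\mathcal K$, the loss is a function independent of $\xi$ minus
$$\tfrac12\big[\psi(\tfrac14)-\psi((\tfrac14-x_\xi)_+)\big]+p\,\psi(\|\Pi_\xi y\|).$$
Both summands are nonnegative. Their sum is at most 1 and vanishes for $\xi\notin S$. A test sample lies in $S$ with probability at most $N/K$, which proves (7). ∎

The $N$ training samples are distinct with probability at least $1-N^2/K$. We are free to take $K$ arbitrarily large. Below we therefore condition on distinctness and absorb the term $N/K$.

## Appendix B. Proof of Theorems and Corollary

### B.1 Proof of Theorem 2

Constants here depend on $Q$ and $\gamma_0$, and in part (ii) also on $\zeta$.

**Uniform estimates.** The matrix $P^t$ is a binomial mixture of powers of $Q$, so $d(t)\le Ce^{-c\theta t}$. Hence $t_\delta=O(1/\theta)$ and, by (F1),
$$\sum_t\gamma\max_i\big|1/u_i^t-1/(m\pi_i)\big|=O(1).$$
Any product of $k$ consecutive matrices $M_t$ is thus entrywise within a constant factor of $M^k$, where $M=P(I+\gamma D^{-1})$.

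For $\sigma\in[0,\frac16]$, put
$$M^{(\sigma)}=P\big(I+(1-3\sigma)\gamma D^{-1}\big)=I+\theta\big[Q-I+(1-3\sigma)\gamma_0PD^{-1}\big],$$
and let $\rho_\sigma$ be its Perron root. The bracketed matrix is irreducible, has nonnegative off-diagonal entries, and has column sums at least $\gamma_0/(2m)$. Its Perron eigenvalue and normalized left eigenvector are therefore positive and continuous on the compact set $(\theta,\sigma)\in[0,1]\times[0,\frac16]$. Uniformly in $\theta$, we obtain
$$\rho_\sigma-1\asymp\ln\rho_\sigma\asymp\theta,\qquad \mathbf 1^\top(M^{(\sigma)})^ke_j\asymp\rho_\sigma^k,\qquad \frac{\ln\rho_\sigma}{\ln\rho}\to1\ \text{ as }\sigma\to0.\tag{8}$$

**Part (i).** Lemma 1 and (8) give
$$\epsilon^*_{\rm stab}\le\frac Cn\sum_{s<T}\gamma\rho^{T-s-1}\le C'\frac{\rho^T}{n},$$
and boundedness gives $\epsilon^*_{\rm stab}\le1$.

For the lower bound, use the scalar instance. If some $z_i^t$ exceeds $\frac14$ by time $T$, then $\bar w^T\ge\delta/(4m)$ by (F1) and (F3). Otherwise, each use of the special sample adds $\gamma/(4b)$ to $\sum_iw_i$, and $w^{t+1}\ge M_tw^t$ throughout.

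In the first $\lceil1/\theta\rceil$ rounds, the special sample is used at least $b/(2n\theta)$ times. This is certain in regime (a) and has probability $1-o(1)$ in regime (b). These uses contribute at least $\gamma_0/(8n)$, so (8) gives $\bar w^T\ge c\rho^T/n$. Now apply (5).

**Part (ii).** Choose $\sigma\le\min\{\frac16,\delta/\gamma_0\}$ so small that $\ln\rho/\ln\rho_\sigma\le1+\zeta/2$. Use (6) with $p=1-\sigma$, $q=0$ and $\eta=\delta\gamma_0/(64mn)$. Let $\Omega$ consist of all sets of size $N$.

The only member of $\Omega$ contained in $S$ is $S$ itself. Projection onto $C_S$ does not decrease any coordinate of a point of $\mathcal K$. All forces are therefore nonnegative, and (F3) applies in every coordinate.

*Step 1: recording the data.* Let $t_1=1$ in regime (a), and $t_1=\lceil1/\theta+16n\ln N\rceil$ in regime (b). By a Chernoff bound, with probability at least $1-1/N$ every sample is used at least $bt_1/(2n)$ times before time $t_1$. We work on this event.

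Fix $\xi\in S$. If its owner has $x_\xi\ge\frac18$ at one of these uses, the proxies sum to at least $\delta/8$ in that coordinate. Otherwise each use adds at least $\gamma/(16b)$. For large $n$, the sum at time $t_1$ is at least $\gamma_0/(32n)$ in either case. By (1), after $t_\delta$ more rounds every $z_i$ has $x_\xi\ge\eta$, and this persists.

Choose $t_2=t_1+O(1/\theta)$ so that this holds and also $u^t\le(1+\sigma)m\pi$ for $t\ge t_2$. In both regimes, $\theta t_2=o(\ln n)$.

*Step 2: amplification.* Let $r_i^t$ be the $y_S$-coordinate of $z_i^t$. For $t\ge t_2$ and $r=r_i^t\le\frac14$, the force in this coordinate is
$$(1-\sigma)r+\sigma(\eta/4-r)_+\ge(1-2\sigma)(r+\sigma\eta/4).$$
While all $r_i^t\le\frac14$, the vector $Y_i^t=u_i^t(r_i^t+\sigma\eta/4)$ therefore satisfies $Y^{t+1}\ge M^{(\sigma)}Y^t$. Its entries at time $t_2$ are at least $c/n$. By (8), some $r_i^t$ exceeds $\frac14$ by time $t_2+(\ln n+O(1))/\ln\rho_\sigma$.

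*Step 3: spreading.* After $t_\delta$ further rounds, $\min_ir_i^t\ge\delta^2/(8m)$. A local step maps $r$ to at least $\min\{(1+\gamma/(2m))r,\frac14\}$. By (F2), after another $O(1/\theta)$ rounds all $r_i^t$ are at least $\frac14$, and they remain so.

The total time is at most $(1+\zeta)\ln n/\ln\rho$ for large $n$. From then on $\bar y_S\ge\frac14$. By (7),
$$\epsilon_{\rm gen}\ge(1-o(1))\frac{1-\sigma}{32}\ge\frac1{40}.\qquad∎$$

### B.2 Proof of Proposition 3

**Part (i).** The expansion of $\ln\rho$ follows from the continuity argument in B.1. Put $R=(Q-I)/\gamma_0$, and let $\varphi>0$ be a left Perron vector of $R+D^{-1}$. Multiply the $j$th eigenvector equation by $\pi_j/\varphi_j$ and sum over $j$. This gives
$$\beta=1+\sum_{i\ne j}\pi_jR_{ij}\Big(\frac{\varphi_i}{\varphi_j}-1\Big)\ge1+\sum_{i\ne j}\pi_jR_{ij}\ln\frac{\varphi_i}{\varphi_j}=1,$$
where the last step uses stationarity. By irreducibility, equality requires $\varphi$ to be constant. This happens exactly when $D=I$.

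**Part (ii).** Let $W=I+\gamma D^{-1}$, $\tilde P=D^{-1/2}PD^{1/2}$, $J=\sqrt\pi\sqrt\pi^\top$ and $\hat P=J+\lambda(I-J)$. Then
$$\tilde P=\hat P^{1/2}\big[J+(\tilde P-J)/\lambda\big]\hat P^{1/2},$$
and the middle factor has norm 1. Hence $\rho\le\|\hat P^{1/2}W\hat P^{1/2}\|_2$. The right side is the Perron root of $(\lambda I+(1-\lambda)\pi\mathbf 1^\top)W$. It is the unique solution $r>\lambda\max_iW_{ii}$ of
$$(1-\lambda)\sum_i\pi_i\frac{W_{ii}}{r-\lambda W_{ii}}=1.$$

The left side decreases in $r$, and the fraction is convex in $W_{ii}$. Under $\pi$, the variable $W_{ii}$ has mean $1+\gamma$ and lies between
$$1+\frac{\gamma}{m(1-(m-1)\delta)}\qquad\text{and}\qquad1+\frac{\gamma}{m\delta}.$$
The root is largest when this law is supported on the two endpoints, which is the case on the hub network.

For $\mu<1$ and $m\to\infty$, this law tends to the one with mass $\mu$ at $1+\gamma/\mu$ and mass $1-\mu$ at 1. Clearing denominators gives
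$$(r-1-\gamma)(r-\lambda)=\gamma\lambda(1/\mu-1)(r-1),$$
which is (3). For $\mu=1$, the root is $1+\gamma$ for every $m$. ∎

### B.3 Proof of Theorem 4

Here $\gamma_t=a/(t+1)$. Let $h=\lceil H\rceil\ge t_\delta$. By (1), $u_i^t\ge m\delta/2$ for $t\ge h$.

Under the distribution $u^t/m$, the function $1/u^t$ has mean exactly 1. Given $X_r=j$, the law of $X_t$ is within total variation distance $d(t-r)$ of $u^t/m$. Thus, for $h\le r\le t$,
$$\mathbb E[1/u^t_{X_t}\mid X_r=j]\le1+\frac{2d(t-r)}{m\delta}.$$
Divide time into blocks $B_k=[k^2h,(k+1)^2h)$, $k\ge1$. For $r\in B_k$ and any $j$, (1) gives
$$\mathbb E\Big[\sum_{t\in B_k,\,t\ge r}\frac{\gamma_t}{u^t_{X_t}}\,\Big|\,X_r=j\Big]\le\frac{2a}k+\frac a{k^2h}\cdot\frac{4\tau}{m\delta}\le\alpha_k:=\frac{2a}k+\frac{4a}{k^2}.$$

Expand the product of the factors $1+\gamma_t/u^t_{X_t}$ over any subinterval of $B_k$ as a sum over increasing tuples of times. By the Markov property, the tuples of length $l$ contribute at most $\alpha_k^l$ in expectation, from any starting node. For $k\ge k_0=\lceil12a\rceil$ we have $\alpha_k\le\frac12$. The expected product is then at most $(1-\alpha_k)^{-1}\le e^{\alpha_k+\alpha_k^2}$.

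Multiplying over blocks in (2), and using $\sum_kk^{-2}<\infty$, we get
$$A_j(s,T)\le C\,(T/s)^a\qquad(k_0^2h\le s<T).$$
Put $s_0=\max\{k_0^2h,\lceil s_T\rceil\}$. The sum in Lemma 1 is at most
$$s_0+\frac{CT^a}m\sum_{s\ge s_0}s^{-1-a}\le s_0+C's_T^{1+a}s_0^{-a}\le(1+C')s_0.\qquad∎$$

### B.4 Proof of Theorem 5(i)

Let $E_t=\max_i|u_i^t/(m\pi_i)-1|$. We prove the bound whenever $s_T\ge Ch$ for an integer
$$h\ge\max\Big\{t_\delta,\ \sum_{t\ge0}E_t\Big\}.\tag{9}$$
Since $E_t\le d(t)/\delta$, the choice $h=\lceil2\tau/\delta\rceil$ always works. The ratios $u_i^{t+1}/\pi_i$ are averages of the ratios $u_j^t/\pi_j$, so $E_t$ is non-increasing and $E_t\le h/t$.

Use the scalar instance, and let $s=\lfloor s_T/12\rfloor$. Since $h+1\ge E_0+1\ge1/(m\delta)$, taking $C$ large ensures that $\gamma_t\le u_i^t$ for $t\ge s$. The maps $z\mapsto z+(\gamma_t/u_i^t)\psi'(z)$ are then non-decreasing.

With probability at least $\frac12\min\{1,s/n\}$, the special sample is drawn in some round $t\in[s,2s)$. After the local step, its owner's proxy is at least $\gamma_t/4$. By (1) and (F3),
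$$\min_iz_i^{3s}\ge\frac a{24ms}.$$

Now suppose that all $z_i^t\ge r$ at a time $t=k^2h\ge3s$, where $0<r\le\frac18$. Consider a comparison run that starts from $z_i=r$ at time $t$ and has constant force $r$. For $t\le t'\le(k+1)^2h$, its values are
$$\hat z_i^{t'}=r\Big(1+\sum_{l=t}^{t'-1}\gamma_l\frac{u_i^{t'-l}}{u_i^{t'}}\Big)=r\Big(1+\sum_{l=t}^{t'-1}\gamma_l+O(k^{-2})\Big).$$
The second equality uses (9), $\gamma_th\le a/k^2$ and $E_{t'}\le k^{-2}$.

For large $C$ these values lie in $[r,2r]$, where $\psi'\ge r$. Monotonicity and induction give $z_i^{t'}\ge\hat z_i^{t'}$. Across the block, the lower bound $r$ thus improves by a factor $1+2a/k-O(k^{-2})$.

Multiply these factors over the complete blocks between $3s$ and $T\ge12s$. By (F2) and (F3),
$$\bar w^T\ge\min\Big\{\frac18,\ \frac{c\,(T/s)^a}{ms}\Big\}\ge c',$$
because $s\le s_T$. Now apply (5). ∎

### B.5 Proof of Theorem 5(ii)

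Write
$$\mu=m\delta,\qquad\nu=1-\lambda,\qquad\Lambda=\frac1{\delta\nu},\qquad H_0=\frac1{\mu\nu}.$$
Put $c_1=\min\{a,1\}/100$ and $t_1=\lfloor c_1H_0\rfloor$. Take $c_0\le c_1/36$ small enough that (4) implies $\Lambda\ge a$ and $t_1\ge\max\{2,c_1H_0/2\}$. Then
$$\gamma_t\ge32\mu\nu\ge32/\Lambda\quad(t<3t_1),\qquad \nu t_1\ge18\ln\Lambda.\tag{10}$$

Use (6) with $p=q=\frac14$, $\sigma=\Lambda^{-2}$ and $\eta=\Lambda^{-4}$. Then $\sigma\gamma_t\le\delta$, so Lemma 7 applies. Let $\ell=\lceil m/4\rceil$, and let $\Omega$ consist of all sets with size in $[k,k+\ell)$, for an integer $k$ chosen next.

*Step 1: choosing $k$.* Let $\omega_t$ be the set of samples drawn before round $t$, and let $s=\min\{\lfloor n/2\rfloor,t_1-1\}$. For $1\le t\le s$, define the event
$$\mathcal E_{k,t}=\{\,|\omega_{t-1}|<k\le|\omega_t|<k+\ell\le|\omega_{t+1}|\,\}.$$
For fixed $k$, these events are disjoint.

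In each round $t\le s$, given the past, the number of new samples is at most $m$ and has mean at least $m/2$. It is therefore at least $\ell$ with probability at least $\frac13$. If this occurs in both rounds $t-1$ and $t$, then $\mathcal E_{k,t}$ holds for $\ell$ values of $k\in[1,sm]$. Since $\mathbb E|\omega_{t-1}|+\ell\ge tm/4$,
$$\sum_{k=1}^{sm}\sum_{t=1}^s\mathbb E\big[|\omega_t|\mathbf 1_{\mathcal E_{k,t}}\big]\ge\frac\ell9\sum_{t=1}^s\frac{tm}4\ge\frac{\ell ms^2}{72}.$$
We can therefore fix $k$ with
$$\sum_{t=1}^s\mathbb E\big[|\omega_t|\mathbf 1_{\mathcal E_{k,t}}\big]\ge\frac{ms}{288}.\tag{11}$$
From now on, work on one event $\mathcal E_{k,t_*}$ and write $\omega=\omega_{t_*}$.

*Step 2: the seed acts exactly once.* All entries of $P$ are at least $1/\Lambda$, and all weights are at most $m\le\Lambda$. Suppose that one node applies a force $F_0$ in some coordinate before time $3t_1$, and that the other forces in that coordinate are nonnegative. By (10), the coordinate becomes at least $32F_0/\Lambda^3$ in every $z_i$.

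The first use of a sample $\xi$ applies force $\frac18$ to $x_\xi$, which then exceeds $\eta$ at every node. By induction on time, using (F3), we obtain the following.

- Before time $t_*$, fewer than $k$ coordinates of $x$ are nonzero. The seed force vanishes and $y=0$.
- At time $t_*$, each node has $y=0$, and its $x$ has support exactly $\omega$ with entries at least $\eta$. The seed force is $\sigma\eta e_\omega/4$ and has no $x$-component.
- After time $t_*$, each node has at least $k+\ell$ coordinates of $x$ that are at least $\eta$. The seed force vanishes again.

So the $y$-part of $z_i^t$ is $r_i^te_\omega$, and $r_i^t\ge\Lambda^{-9}$ for all $t\ge t_1$. At these times, the force in this coordinate is at least $\psi'(r_i^t)/4$.

*Step 3: the leaves amplify.* A leaf has weight $u_i^t=\mu+(1-\mu)\lambda^t$. This decreases in $t$, and by (10) it is at most $2\mu$ for $t\ge t_1$. For $t_1\le t<3t_1$, keeping only the leaf's self-loop gives
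$$r_i^{t+1}\ge\lambda\big(r_i^t+4\nu\,\psi'(r_i^t)\big)\ge\min\{(1+\nu)r_i^t,\tfrac18\}.$$
The last step uses $(1-\nu)(1+4\nu)\ge1+\nu$ when $r_i^t\le\frac14$, and $\lambda\ge\frac12$ otherwise. By (10), $(1+\nu)^{t_1}\ge e^{\nu t_1/2}\ge\Lambda^9$. Every leaf therefore has $r_i^t\ge\frac18$ throughout $[2t_1,3t_1]$.

*Step 4: the leaves move the average.* The hub has $P_{mm}\ge1-1/H_0$, and $P_{mi}\ge\nu/2$ for each leaf $i$. For $2t_1\le t<3t_1$, its proxy $Y^t=u_m^tr_m^t$ satisfies
$$Y^{t+1}\ge\Big(1-\frac1{H_0}\Big)Y^t+\frac{\nu(m-1)\mu}{16}\ge\Big(1-\frac1{H_0}\Big)Y^t+\frac m{32H_0}.$$
Since $(1-1/H_0)^{t_1}\ge\frac12$, we get $Y^{3t_1}\ge c_1m/128$. By (F3), $\bar y_\omega\ge c_1/128$ at every time $T\ge H_0\ge3t_1$.

Combining (7) and (11), with $K$ large enough,
$$\epsilon_{\rm gen}\ge\frac18\,\psi\Big(\frac{c_1}{128}\Big)\frac s{288\,n}\ge c\min\Big\{1,\frac{H_0}n\Big\}.\qquad∎$$

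### B.6 Proof of Corollary 6

On the hub network, $\tau\asymp1/\nu$, and (4) gives $\log_2(4/\delta)=O(1/\mu)$. Hence $H=O(H_0)$. Theorem 4 and boundedness give the upper bound for every network with the same $m$, $\delta$ and $\tau$.

The hub network also has $E_t\le\lambda^t/\mu$, so (9) holds with some $h=O(H_0)$. If $s_T\ge Ch$, then B.4 and B.5 bound the two terms from below. Otherwise $s_T=O(H_0)$, and B.5 alone suffices. ∎
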